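# An Elementary Proof of the PAC-Bayes Bound for Train-Validation Meta-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the PAC-Bayes meta-learning bound of Nguyen, Do and Carneiro. The proof bounds each generalisation gap by a linear function of a Kullback-Leibler (KL) divergence plus a non-negative remainder of small mean. The square roots then come from the inequality $\min\{1,x\}\le\sqrt x$. No concentration inequality, PAC-Bayes theorem or union bound is quoted. The result holds for all meta-posteriors simultaneously, and it is stronger than the original because the within-task confidence terms disappear.

## 1 Introduction

A meta-learner uses a collection of tasks to prepare for a task that it has not met. Its training error can mislead in two ways: it has seen only finitely many tasks, and only finitely many examples of each. A generalisation guarantee has to account for both.

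Nguyen, Do and Carneiro [1, Theorem 2] give such a guarantee for learners that split each task into training and validation data. Their proof starts from Hoeffding's inequality and integrates the tail to control the exponential moment of a squared deviation. It then applies a change of measure and Jensen's and Markov's inequalities within each task. Across tasks it quotes McAllester's theorem [3], and it joins the resulting $T+1$ events by a union bound. The squared deviation is there to produce the square roots in the statement.

This paper shows that the square roots can be obtained without it. We use two observations: (i) a linear bound can be written with a non-negative remainder, so that all the remainders are controlled by one application of Markov's inequality, and (ii) a gap that is at most $1$ and at most $x$ is also at most $\sqrt x$. The linear bound costs an additive constant, which the confidence term of [1] is large enough to absorb. Appendices A and B contain the complete proof.

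## 2 Related Work

Our proof keeps the separation of within-task and across-task error used by Pentina and Lampert [4] in Baxter's model [2]. The shortest earlier route to the bound of [1] that we know is that of Amit and Meir [5], also followed by Yin et al. [6]. It applies McAllester's theorem to each task and to the environment, and then takes a union bound. Zakerinia et al. [7] treat general learning algorithms with two similar stages. These arguments depend on $\varepsilon$ more sharply than [1] does, but they need a square-root PAC-Bayes theorem. Such a theorem is proved through the exponential moment of a nonlinear function of the deviation, or by ranging over many temperatures. We use one temperature and a linear exponent.

The closest methods are the fixed-temperature bounds of Catoni [8] and Alquier et al. [9], and the meta-learning bound of Rothfuss et al. [10], which already avoids a union bound. Rezazadeh [11] also combines the two levels with one Markov inequality. Her resulting square-root bound starts from squared deviations and has a single root, whereas [1] has one root per task. Our Lemma 1 is a variant of the fixed-temperature bounds. Its chord estimate is the first step of Hoeffding's argument [12], and its change of measure is the logarithm-free inequality of Nguyen, Wainwright and Jordan [13]. Our contribution is to make the remainder non-negative and to recover the roots by truncating each task's bound separately.

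## 3 Background

### 3.1 Tasks and their data

A task $\mathcal T_i$ consists of a training subset and a distribution $\mathcal D_i$ of labelled validation examples $z=(\mathbf x,y)$. We observe $T\ge2$ tasks drawn i.i.d. from a task environment. Given $\mathcal T_i$, its validation subset $S_i=(z_{i1},\dots,z_{im_i})$ is i.i.d. from $\mathcal D_i$, and the pairs $(\mathcal T_i,S_i)$ are independent. The sizes $m_i\ge2$ may be fixed or drawn as part of the tasks. The loss $\ell(\mathbf w,z)$ takes values in $[0,1]$, and all maps below are jointly measurable.

### 3.2 Meta-learning

An adaptation rule, fixed in advance, turns a meta-parameter $\theta$ and the data of task $i$ into a distribution $q_i^\theta$ over model parameters $\mathbf w$. This distribution is written $q(\mathbf w_i;\lambda_i)$ in [1]. Its true and empirical losses are

$$
L_i(\theta)=\mathbb E_{\mathbf w\sim q_i^\theta}\,\mathbb E_{z\sim\mathcal D_i}\,\ell(\mathbf w,z),
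\qquad
\widehat L_i(\theta)=\mathbb E_{\mathbf w\sim q_i^\theta}\,\frac1{m_i}\sum_{k=1}^{m_i}\ell(\mathbf w,z_{ik}).
$$

Let $L(\theta)$ be the expected true loss of the rule on a new task. In [1] the rule reads only the training subset. We also allow it to read $S_i$, provided that the observed and new task-data pairs have the same law. In both cases $L_1,\dots,L_T$ are independent random functions with $\mathbb E\,L_i(\theta)=L(\theta)$.

Fix priors $p$ on $\theta$ and $p_i$ on $\mathbf w$, independently of the data. For a meta-posterior $q$, written $q(\theta;\psi)$ in [1], let $L(q)$, $L_i(q)$ and $\widehat L_i(q)$ denote averages over $\theta\sim q$, and put

$$
K=\mathrm{KL}[q\,\|\,p],\qquad K_i=\mathbb E_{\theta\sim q}\,\mathrm{KL}[q_i^\theta\,\|\,p_i].
$$

### 3.3 A linear upper-bound for a single sample

The following lemma takes the place of McAllester's theorem. It is proved in Appendix B.

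**Lemma 1.** *Let $n\ge2$ and let $P$ be a fixed distribution on a space $\mathcal H$. Let $X_1,\dots,X_n:\mathcal H\to[0,1]$ be independent random functions with common mean $\mu(h)$, and put $\Delta=\mu-\frac1n\sum_jX_j$. There is a random variable $R\ge0$ with $\mathbb E R\le\frac12\ln2$ such that, for every outcome and every distribution $Q$ on $\mathcal H$,*

$$
\mathbb E_Q\Delta\le R+\frac{\mathrm{KL}[Q\,\|\,P]}{2n}.
$$

## 4 Methodology

### 4.1 The meta-learning upper-bound

**Theorem 1.** *For every $\varepsilon\in(0,1]$, with probability at least $1-\varepsilon$, all meta-posteriors $q$ satisfy*

$$
L(q)\le\frac1T\sum_{i=1}^T\left[\widehat L_i(q)+\sqrt{\frac{K_i}{2m_i}}\,\right]+\sqrt{\frac K{2T}+\frac{\ln2}{\varepsilon}}.
\tag{1}
$$

*In particular, they satisfy the bound of [1, Theorem 2]:*

$$
L(q)\le\frac1T\sum_{i=1}^T\left[\widehat L_i(q)+\sqrt{\frac{K_i+\frac{T^2}{(T-1)\varepsilon}\ln m_i}{2(m_i-1)}}\,\right]+\sqrt{\frac{K+\frac{T\ln T}{\varepsilon}}{2(T-1)}}.
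\tag{2}
$$

In (2), the root indexed by $i$ lies inside the average over tasks, as in the proof given in [1].

*Proof sketch.* There are three steps: (i) apply Lemma 1 to each validation subset and truncate at $1$ (Appendix A.1), (ii) apply it to the tasks (Appendix A.2), and (iii) add the inequalities, apply Markov's inequality to the total remainder, and truncate once more (Appendix A.3).

**Remark 1.** If the rule reads only the training subset, then $\mathbb E\,\widehat L_i(\theta)=L(\theta)$. One application of Lemma 1 with $X_i=\widehat L_i$, followed by step (iii), then gives (1) without the terms $K_i$. Step (i) is needed only to cover posteriors that depend on the validation data.

**Remark 2.** The rule has to be fixed in advance, since otherwise (2) is false. Take $T=2$, $\varepsilon=0.9$, a single value of $\theta$ and a non-atomic environment. Let $\ell(\mathbf w,z)=\mathbf w\in\{0,1\}$, with uniform priors. A rule chosen afterwards can return $0$ on the two observed tasks and $1$ on all others. The left-hand side of (2) is then $1$, while the right-hand side tends to $\sqrt{(\ln2)/0.9}<0.88$ as $m_1,m_2\to\infty$.

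## 5 Discussion

The simplification is possible because (2) is loose. The ratio $T\ln T/(T-1)$ is increasing and exceeds $2$ at $T=5$, so the last term of (2) exceeds $1$ whenever $T\ge5$. For smaller $T$ it can be below $1$ only if $\varepsilon>\ln2$. The bound (1) has the same restriction on $\varepsilon$. Our proof covers all $T$ and $\varepsilon$ without separating cases, but it does not reprove the sharper square-root bounds of [5], [7].

The method itself is not confined to this loose regime. Hoeffding's lemma [12] states that $\mathbb E e^{s(\mathbb EX-X)}\le e^{s^2/8}$ for $X\in[0,1]$. Fix $s>0$ and the sizes $m_i$, and use $F=e^{sn\Delta-ns^2/8}$ in Appendix B. The same calculation gives

$$
\mathbb E_Q\Delta\le \frac s8+\frac{\mathrm{KL}[Q\,\|\,P]+W}{sn},\qquad W\ge0,\quad \mathbb EW\le1.
$$

Add these inequalities over the two levels and apply Markov's inequality to the weighted sum of the $W$'s. With probability at least $1-\varepsilon$, all $q$ then satisfy

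$$
L(q)\le\frac1T\sum_{i=1}^T\left[\widehat L_i(q)+\frac{K_i+1/\varepsilon}{s\,m_i}\right]+\frac{K+1/\varepsilon}{sT}+\frac s4 .
$$

For fixed $\varepsilon$, bounded divergences and $s=\min\{T,m_1,\dots,m_T\}^{-1/2}$, the excess over the empirical loss tends to zero as that minimum grows. This is a bound of the known type in [4], [10], and it is not used in the proof of Theorem 1.

## 6 Conclusion

The meta-learning bound of [1] follows from one linear inequality, used within tasks and across tasks. Non-negative remainders replace the union bound, and truncation at $1$ replaces the analysis of squared deviations. The same argument shows that the within-task confidence terms can be deleted.

## Appendix A: Proof of the meta-learning upper-bound

### A.1 Unseen samples within a task

Conditionally on $\mathcal T_i$, apply Lemma 1 with $P=p_i$ and $X_k(\mathbf w)=\ell(\mathbf w,z_{ik})$, and call the remainder $R_i$. It does not depend on $Q$, so we may take $Q=q_i^\theta$ and average over $\theta\sim q$. This gives $L_i(q)-\widehat L_i(q)\le R_i+K_i/(2m_i)$. The left-hand side is also at most $1$, and $R_i\ge0$. Hence

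$$
L_i(q)-\widehat L_i(q)\le R_i+\min\Big\{1,\frac{K_i}{2m_i}\Big\}\le R_i+\sqrt{\frac{K_i}{2m_i}}.
\tag{3}
$$

### A.2 Unseen tasks

Apply Lemma 1 with $P=p$ and $X_i(\theta)=L_i(\theta)$, and call the remainder $R_0$. Then

$$
L(q)-\frac1T\sum_{i=1}^TL_i(q)\le R_0+\frac K{2T}.
\tag{4}
$$

### A.3 Combining the two levels

The variable $\bar R=R_0+\frac1T\sum_{i=1}^TR_i$ is non-negative, does not depend on $q$, and has mean at most $\ln2$. By Markov's inequality, $\bar R\le(\ln2)/\varepsilon$ with probability at least $1-\varepsilon$. On this event, adding (4) to the average of (3) gives, for every $q$,

$$
L(q)-\frac1T\sum_{i=1}^T\left[\widehat L_i(q)+\sqrt{\frac{K_i}{2m_i}}\,\right]\le\frac K{2T}+\frac{\ln2}\varepsilon .
$$

The left-hand side is at most $1$, so $\min\{1,x\}\le\sqrt x$ yields (1).

Finally, $T\ln T/(T-1)$ is the slope of the chord of the convex function $t\ln t$ over $[1,T]$. It is therefore at least $2\ln2$, its value at $T=2$. Each term of (1) is thus at most the corresponding term of (2). ∎

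## Appendix B: Auxiliary lemma

*Proof of Lemma 1.* We use the numerical fact $e^{3/2}\le5\le e^2$. The inequality $e^{-2x}\le1-\frac45x$ holds at $x=0$ and $x=1$, and hence on $[0,1]$ by convexity. Together with $1+y\le e^y$, it gives, at each fixed $h$,

$$
\mathbb E e^{-2X_j}\le1-\tfrac45\mu=\tfrac25\big(1+\tfrac32-2\mu\big)\le\tfrac25e^{3/2-2\mu}\le2e^{-2\mu}.
$$

By independence, $F=2^{-n}e^{2n\Delta}=\prod_j\frac12e^{2(\mu-X_j)}$ has mean at most $1$ at each $h$. So $W=\mathbb E_PF$ satisfies $\mathbb EW\le1$. Define

$$
R=\frac{n\ln2-1+W}{2n}.
$$

Then $\mathbb ER\le\frac12\ln2$, and $R\ge0$ because $n\ln2\ge2\ln2>1$.

The claimed inequality is trivial when $\mathrm{KL}[Q\,\|\,P]=\infty$. Otherwise let $r=dQ/dP$. Since $\ln u\le u-1$,

$$
2n\,\mathbb E_Q\Delta-n\ln2-\mathrm{KL}[Q\,\|\,P]=\mathbb E_Q\ln\frac Fr\le\mathbb E_Q\frac Fr-1\le W-1 .
$$

Rearranging and dividing by $2n$ gives the claim. ∎
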